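# Mean-Field Sampling to High Accuracy with a Near-Optimal Number of Gibbs Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized training of wide two-layer networks and sampling under moment constraints both lead to a Gibbs distribution whose potential solves a fixed-point equation. Particle methods and primal-dual methods learn this potential from samples. The sampling noise biases their output, and their known guarantees are polynomial in the inverse accuracy.

We determine, up to logarithmic factors, how many ordinary Gibbs samples the task requires. For a convex quadratic interaction of strength $\beta$ with bounded features, our algorithm **ComplexDual** reaches total variation error $\varepsilon$ with $O(\beta\log^3(\beta/\varepsilon))$ samples, in any dimension and for any $\beta\ge1$. Every algorithm needs $\Omega(\beta/\log^2\beta)$ samples, even for $\varepsilon=1/4$. For hard moment constraints, we obtain near-optimal dependence on the condition number. The algorithm is a dual stochastic gradient method whose minibatches are averaged with complex weights.

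## 1 Introduction

Many learning problems ask for a distribution $\mu$ that is close to a reference $\pi$ and nearly matches a collection of moments. Given a feature map $\varphi$, the standard formulation is

$$
\mu^*:=\arg\min_\mu\Big\{\mathrm{KL}(\mu\,\|\,\pi)+\frac\beta2\,\|\mathbb E_\mu\varphi\|^2\Big\}.\tag{1}
$$

If $\varphi(x)$ lists the residuals of a neuron $x$ on a training set, then (1) describes a mean-field network with the square loss, and $\beta$ is proportional to the inverse temperature (Mei et al., 2018; Nitanda et al., 2022). The same problem gives the stationary law of a McKean–Vlasov diffusion with interaction kernel $\beta\,\varphi(x)\cdot\varphi(x')$. Its limit as $\beta\to\infty$ is sampling under moment constraints (Chamon et al., 2024).

The solution is a tilt $\pi_y\propto e^{-y\cdot\varphi}\pi$. For a given $y$, sampling from $\pi_y$ is an ordinary sampling problem. The additional difficulty in (1) is that the correct $y$ is unknown. We measure this difficulty by the number of samples from tilts that are needed to produce one sample from $\mu^*$.

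Stochastic gradient descent on the dual gives error $\varepsilon$ with $O(\beta/\varepsilon^2)$ samples. Its output is biased because $\pi_y$ depends nonlinearly on the noisy estimate of $y$. This raises two questions. Can the dependence on $1/\varepsilon$ be made polylogarithmic? And what is the best dependence on $\beta$, which is large in the applications above? We answer both:

- We give an algorithm that uses $O(\beta\log^3(\beta/\varepsilon))$ Gibbs samples (Theorem 1). It needs no assumption on $\pi$ or on the dimension, and the interaction need not be weak.
- We prove a lower bound of $\Omega(\beta/\log^2\beta)$ at constant accuracy (Theorem 2). In the worst case, high accuracy therefore costs only logarithmic factors more than constant accuracy.
- For equality constraints with condition number $\kappa$ and a multiplier of norm at most $R$, the same algorithm uses $O(\kappa R\log^3(\kappa R/\varepsilon))$ samples. The linear dependence on $\kappa$ is necessary up to logarithms.

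### 1.1 Related Work

The closest work on (1) is that of Kook et al. (2024), who separate the cost of sampling a finite particle system from its bias. Depending on the assumptions, they use a number of particles of order $1/\varepsilon$ or $1/\varepsilon^2$. Nitanda (2024) and Arnese and Lacker (2026) sharpen the particle error, and its correction is the subject of a recent preprint (arXiv:2612.13331). Particle dual averaging (Nitanda et al., 2021) uses Gibbs sampling as a subroutine, as we do. To our knowledge, no earlier bound is both near-linear in $\beta$ and polylogarithmic in $1/\varepsilon$.

For constrained sampling, Chamon et al. (2024) prove polynomial rates for primal-dual Langevin methods. They count gradient evaluations and allow inequalities and unbounded constraint functions, so their setting differs from ours. Straszak and Vishnoi (2019) compute maximum-entropy distributions to high accuracy from exact partition functions. Chen et al. (2026) obtain high-accuracy samplers by rejection, given unbiased estimates of a log-density ratio. Such estimates are not directly available for (1). General tools for reducing the bias of stochastic optimization include randomized multilevel estimators (Blanchet and Glynn, 2015; Asi et al., 2021) and extrapolation in the step size (Dieuleveut et al., 2020).

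Several of our ingredients have precedents. With equal real weights, our update is classical stochastic approximation for Gibbs models (Younes, 1988). Novick and Stefanski (2002) use imaginary noise to cancel a measurement error of known law, and complex Langevin methods average holomorphic observables along a complex process (Parisi, 1983). Our weights come from the zeros of the truncated exponential series (Szegő, 1924), and the same numbers serve as complex time steps for differential equations (George et al., 2021). The analysis uses the function space of Drury (1978) and Arveson (1998). It also adapts the inductive proof of Littlewood's subordination principle (Shapiro, 1993) and the bounded-potential argument known as Uchiyama's lemma (Petermichl et al., 2007).

## 2 Background and Problem Formulation

**Notation:** For $u,v\in\mathbb C^d$, the product $u\cdot v=\sum_ju_jv_j$ is bilinear, without conjugation. We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbb B$ for the open unit ball of $\mathbb C^d$. The total variation distance is $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

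Throughout, $\pi$ is a probability measure on a measurable space $\mathcal X$, and $\varphi:\mathcal X\to\mathbb R^d$ is measurable with $\|\varphi(x)\|\le1$ for all $x$. A nonzero target for the moments can be subtracted from $\varphi$ before rescaling. We assume $\beta\ge1$ and put $\rho:=1/\beta$.

**Tilts and duality:** For $z\in\mathbb C^d$, define

$$
\pi_z(dx):=\frac{e^{-z\cdot\varphi(x)}\,\pi(dx)}{\int e^{-z\cdot\varphi}\,d\pi},\qquad m(z):=\int\varphi\,d\pi_z,\qquad C(z):=\int\varphi\varphi^\top d\pi_z-m(z)m(z)^\top
$$

whenever the denominator is nonzero. These quantities are holomorphic in $z$, and the Jacobian of $m$ is $-C$. For real $y$, the measure $\pi_y$ is a probability measure and $0\preceq C(y)\preceq I$.

The dual objective is

$$
J(y):=\log\int e^{-y\cdot\varphi}d\pi+\frac\rho2\|y\|^2 .
$$

Its minimizer satisfies $y^*=\beta m(y^*)$ and $\mu^*=\pi_{y^*}$ (Appendix A.1). Gradient descent on $J$ with step size $\eta$ iterates the map

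$$
T(z):=(1-\eta\rho)z+\eta\,m(z).
$$

We write $\theta_k:=T^k(0)$ for its iterates, which are real and deterministic.

**Problem formulation:** A sampler knows $\varphi$ and $\beta$. It accesses $\pi$ only through a *Gibbs oracle*, which takes $y\in\mathbb R^d$ and returns a fresh sample from $\pi_y$. The sampler makes at most $N$ adaptive calls and outputs a point of $\mathcal X$. Its *error* is the total variation distance between the law of this point and $\mu^*$. We assume exact real arithmetic.

## 3 Algorithm and Main Result

**Complex weights:** An average of i.i.d. variables with weights $c_j$ has its $k$-th cumulant multiplied by $\sum_jc_j^k$. With real weights, the second cumulant always survives. With complex weights, we can remove every cumulant of order $2,\dots,K$, while keeping each weight of size $O(1/K)$.

**Lemma 1.** *Define $c_1,\dots,c_K\in\mathbb C$ by $\prod_{j=1}^K(1+c_jt)=\sum_{k=0}^Kt^k/k!$. Then*

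$$
\sum_jc_j=1,\qquad\sum_jc_j^k=0\quad(2\le k\le K),\qquad|c_j|\le\frac4K .
$$

For example, $K=2$ gives the weights $(1\pm i)/2$.

**Dual update:** Complex weights make the iterates complex, whereas the oracle accepts only real tilts. At a point $z$, we therefore draw $X_1,\dots,X_K$ from $\pi_{\operatorname{Re}z}$ and treat the imaginary part as an importance weight. Set

$$
\chi_z(x):=e^{-i\operatorname{Im}z\cdot\varphi(x)},\qquad D:=\sum_jc_j\chi_z(X_j),\qquad\hat m:=Q\sum_jc_j\chi_z(X_j)\varphi(X_j),\tag{2}
$$

where $Q:=1/D$ if $|D|\ge1/2$ and $Q:=0$ otherwise. We call this procedure a *batch at $z$*. The update replaces $m(z)$ by $\hat m$ in the map $T$.

**Output phase:** The last iterate defines a complex measure whose expectation is very close to $\mu^*$. We sample from its real part by rejection.

> **Algorithm 1: ComplexDual**
>
> **Require:** $\beta$, number of steps $n$, batch size $K$. Set $\eta:=10^{-10}/K$ and $z_0:=0$.
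>
> *Phase 1: Dual iteration.* For $k=0,\dots,n-1$:
>
> 1. Draw a batch at $z_k$ and compute $\hat m$ from (2).
> 2. Set $z_{k+1}:=(1-\eta\rho)z_k+\eta\hat m$.
>
> *Phase 2: Output.* Repeat at most $3K$ times:
>
> 1. Draw a fresh batch at $z_n$ and compute $Q$. Draw one further point $X\sim\pi_{\operatorname{Re}z_n}$.
> 2. Return $X$ with probability $\max\{0,\tfrac12\operatorname{Re}(Q\chi_{z_n}(X))\}$.
>
> If all trials fail, return the last $X$.

We have not optimized the numerical constants.

**Theorem 1.** *Let $\beta\ge1$ and $\varepsilon\in(0,1/2]$. There are $K=O(\log(\beta/\varepsilon))$ and $n=O(\beta\log^2(\beta/\varepsilon))$, depending only on $\beta$ and $\varepsilon$, for which ComplexDual has error at most $\varepsilon$ and makes*

$$
O\big(\beta\log^3(\beta/\varepsilon)\big)
$$

*oracle calls. The implied constants are absolute.*

**Hard constraints:** Consider the problem of minimizing $\mathrm{KL}(\mu\,\|\,\pi)$ subject to $\mathbb E_\mu\varphi=0$. The objective in (1) is its augmented Lagrangian at multiplier zero. We can afford a very large penalty, because $\beta$ enters the batch size only logarithmically and the curvature of the dual now controls the number of steps.

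**Corollary 1.** *Suppose that some $y^\circ\in\mathbb R^d$ satisfies $m(y^\circ)=0$, $\|y^\circ\|\le R$ and $C(y^\circ)\succeq I/\kappa$, where $R,\kappa\ge1$ are known. Then $\pi_{y^\circ}$ solves the constrained problem. For every $\varepsilon\in(0,1/2]$, ComplexDual with suitable parameters samples from it with error at most $\varepsilon$, using $O(\kappa R\log^3(\kappa R/\varepsilon))$ calls.*

**Optimality:** The following bounds hold for all adaptive randomized samplers, with no restriction on the size of their queries.

**Theorem 2.** *For all sufficiently large $\beta$ and $\kappa$:*

*(a) A sampler with error at most $1/4$ on every instance of (1) needs $N=\Omega(\beta/\log^2\beta)$.*

*(b) A sampler with error at most $\kappa^{-3}$ on every instance of Corollary 1 with $d=1$ and $R=2\log\kappa$ needs $N=\Omega(\kappa/\log\kappa)$.*

**Implementing the oracle:** Once the weights are computed, each call is accompanied by one evaluation of $\varphi$ and $O(d)$ operations. Since $\|\hat m\|\le8$, every query has norm at most $8\beta$. If each of the $N$ calls is answered with total variation error $\varepsilon/N$, a coupling shows that the final error grows by at most $\varepsilon$. Thus any high-accuracy sampler for the tilts yields one for $\mu^*$. The cost of an individual call depends on $\pi$ and $\varphi$ and is not part of our bounds.

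## 4 Sketch of the Error Analysis

Complete proofs of the statements in this section are in Appendix C. Let $\hat\mu$ be the law of the output. Then

$$
\mathrm{TV}(\hat\mu,\mu^*)\le\underbrace{\mathrm{TV}(\hat\mu,\pi_{\theta_n})}_{\text{Sampling error}}+\underbrace{\mathrm{TV}(\pi_{\theta_n},\mu^*)}_{\text{Optimization error}} .
$$

The second term concerns deterministic gradient descent and decays geometrically in $n$. Our main task is to show that the first decays geometrically in $K$. For the rest of this section, we assume and define

$$
K\ge10+\log(\beta n),\qquad\zeta:=4^{-K},\qquad\delta:=e^{-5K},\qquad r:=\tfrac1{100}.\tag{3}
$$

**Proposition 1 (Sampling error).** *Under (3), we have $\mathrm{TV}(\hat\mu,\pi_{\theta_n})\le35\,n\,4^{-K}$.*

The map $T$ can have poles, so the iterates must stay in a region where it is well behaved. The usual stochastic gradient analysis bounds the norm of the accumulated noise only by about $\sqrt\beta$, which is too weak for this purpose. We instead require the imaginary part to be small along most feature vectors.

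**Definition 1.** A point $z\in\mathbb C^d$ is *strictly regular* if $\pi_{\operatorname{Re}z}(|\operatorname{Im}z\cdot\varphi|>r)\le\delta$. It is *regular* if $\pi_{\operatorname{Re}z}(|\operatorname{Im}z\cdot\varphi|>2r)\le2\delta$.

We write $A_z:=C(\operatorname{Re}z)+\rho I$ and $Z_z:=\int\chi_z\,d\pi_{\operatorname{Re}z}$.

### 4.1 A Single Step

At a regular point, the noise of a batch has almost no effect on the mean of a holomorphic function.

**Lemma 2 (Noise).** *Let $z$ be regular, draw a batch at $z$, and put $\xi:=\hat m-m(z)$. Then $|Z_z-1|\le3r$, and:*

*(a) $\|\xi\|\le18$, and $\mathbb E|v\cdot\xi|^2\le\frac{140}K\|A_z^{1/2}v\|^2$ for all $v\in\mathbb C^d$.*

*(b) If $F$ is a holomorphic map from $r\mathbb B$ to a Hilbert space and $\|F\|\le1$, then $\|\mathbb EF(\eta\xi)-F(0)\|\le\zeta$.*

*(c) $|\mathbb EQ-1/Z_z|\le2\zeta$.*

To control how $T$ propagates this noise, we measure all derivatives of a function at once. Let $\mathcal H$ be the Drury–Arveson space of power series

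$$
f(w)=\sum_{j\ge0}B_j\cdot w^{\otimes j},\qquad\|f\|^2:=\sum_{j\ge0}\|B_j\|^2<\infty,
$$

where each $B_j$ is a symmetric tensor with the Euclidean norm of its entries. Leaving one index of each $B_j$ with $j\ge1$ free gives $f^\flat\in\mathcal H^d$ such that $f(w)=f(0)+w\cdot f^\flat(w)$.

**Lemma 3 (Dissipation).** *Let $z$ be regular. Then the Jacobian of $T$ at $z$ has norm at most one. The map*

$$
\Phi_z(w):=\frac{T(z+rw)-T(z)}r
$$

*is holomorphic from $\mathbb B$ to $\mathbb B$, and every $f\in\mathcal H$ satisfies*

$$
\|f\circ\Phi_z\|^2\le\|f\|^2-\eta\,\|A_z^{1/2}f^\flat\|^2 .
$$

The same matrix $A_z$ appears in both lemmas. We can therefore charge the variance created by a step to the norm dissipated in that step. This is why the step size does not have to shrink polynomially with $\beta$.

### 4.2 The Whole Trajectory

Let $\tau$ be the first $k\le n$ for which one of the points $T^j(z_k)$, $0\le j\le n-k$, fails to be strictly regular. Set $\tau=\infty$ if there is no such $k$. Real points are strictly regular, so $\tau\ge1$. For $\ell\le n$, let

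$$
U_\ell:=T^{\ell-\ell\wedge\tau}(z_{\ell\wedge\tau})-\theta_\ell,\qquad\text{where }\ell\wedge\tau:=\min\{\ell,\tau\}.
$$

This is the deviation at time $\ell$ when the noise is switched off after time $\tau$. Appendix C.3 shows that it is well defined.

**Lemma 4 (Fluctuations).** *Let $\lambda:=1000K$. For every $\ell\le n$ and $v\in\mathbb C^d$ with $\|v\|\le1$,*

$$
\mathbb E\exp\big(\lambda\operatorname{Re}(v\cdot U_\ell)\big)\le2 .
$$

Averaging this bound over the feature vectors shows that the process is rarely stopped. Until it is stopped, Lemma 2(b) lets us remove the noise one step at a time.

**Lemma 5 (Last iterate).** *We have $\mathbb P(\tau\le n)\le8n\zeta$. Moreover, for every measurable $E\subseteq\mathcal X$,*

$$
\big|\mathbb E[\mathbb 1_{\{\tau>n\}}\pi_{z_n}(E)]-\pi_{\theta_n}(E)\big|\le18n\zeta .
$$

**Lemma 6 (Output).** *If $z_n$ is regular, then $|\mathbb P(\text{output}\in E\mid z_n)-\operatorname{Re}\pi_{z_n}(E)|\le9\zeta$ for every measurable $E$.*

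On the event $\{\tau>n\}$, the point $z_n$ is regular. Lemmas 5 and 6 therefore give

$$
|\hat\mu(E)-\pi_{\theta_n}(E)|\le8n\zeta+18n\zeta+9\zeta\le35n\zeta,
$$

which proves Proposition 1.

## 5 Conclusion

Sampling the solution of a convex quadratic mean-field problem takes $\beta$ Gibbs samples in the worst case, up to factors polylogarithmic in $\beta/\varepsilon$. The upper bound comes from a single run of a dual stochastic gradient method. Complex weights cancel its bias to high order, and the dissipation of the dual map keeps its iterates away from the poles.

Some questions remain. The bounds differ by logarithmic factors, and we do not know whether the factor $R$ in Corollary 1 is necessary. Our proof also requires bounded features and a quadratic interaction. It would be useful to extend it to other analytic losses, such as the logistic loss.

## References

- M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
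- W. Arveson. Subalgebras of C\*-algebras III: Multivariable operator theory. *Acta Mathematica*, 1998.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- L. F. O. Chamon, M. R. Karimi, and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*, 2024.
- F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- S. W. Drury. A generalization of von Neumann's inequality to the complex ball. *Proceedings of the AMS*, 1978.
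- Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331, 2026.
- J. D. George, S. Y. Jung, and N. M. Mangan. Walking into the complex plane to "order" better time integrators. Preprint, 2021.
- R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.
- Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu, and M. Li. Sampling from the mean-field stationary distribution. *COLT*, 2024.
- S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- A. Nitanda. Improved particle approximation error for mean field neural networks. *NeurIPS*, 2024.
- A. Nitanda, D. Wu, and T. Suzuki. Particle dual averaging: Optimization of mean field neural network with global convergence rate analysis. *NeurIPS*, 2021.
- A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
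- S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *JASA*, 2002.
- G. Parisi. On complex probabilities. *Physics Letters B*, 1983.
- S. Petermichl, S. Treil, and B. D. Wick. Carleson potentials and the reproducing kernel thesis for embedding theorems. *Illinois Journal of Mathematics*, 2007.
- J. H. Shapiro. *Composition Operators and Classical Function Theory*. Springer, 1993.
- D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. *COLT*, 2019.
- G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsberichte der Berliner Mathematischen Gesellschaft*, 1924.
- L. Younes. Estimation and annealing for Gibbsian fields. *Annales de l'IHP Probabilités et Statistiques*, 1988.

# Appendix

## A Background

### A.1 Real Tilts

The function $J$ has gradient $\rho y-m(y)$ and Hessian between $\rho I$ and $2I$. It thus has a unique minimizer $y^*=\beta m(y^*)$, and $\|y^*\|\le\beta$. For real $y$,

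$$
\mathrm{KL}(\mu\,\|\,\pi)=\mathrm{KL}(\mu\,\|\,\pi_y)-y\cdot\mathbb E_\mu\varphi-\log\int e^{-y\cdot\varphi}d\pi .
$$

Taking $y=y^*$ shows that the objective in (1) equals

$$
\mathrm{KL}(\mu\,\|\,\pi_{y^*})+\frac\beta2\|\mathbb E_\mu\varphi-m(y^*)\|^2
$$

up to a constant. Hence $\mu^*=\pi_{y^*}$ is its unique minimizer. Taking $y=y^\circ$ shows that $\pi_{y^\circ}$ solves the constrained problem whenever $m(y^\circ)=0$.

For real $y,u$, we also have

$$
e^{-2\|u\|}\le\frac{d\pi_{y+u}}{d\pi_y}\le e^{2\|u\|},\qquad C(y+u)\succeq e^{-2\|u\|}C(y),\qquad\mathrm{TV}(\pi_{y+u},\pi_y)\le\|u\|.\tag{4}
$$

The first bound follows from $\|\varphi\|\le1$. It implies the second, because a variance is the minimum of the mean squared distance to a constant. For the third, the derivative of $t\mapsto\pi_{y+tu}(E)$ is minus a covariance of $\mathbb 1_E$ and $u\cdot\varphi$, whose modulus is at most $\|u\|$.

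### A.2 The Drury–Arveson Space

For $h\in\mathcal H^d$, let $\|h\|^2:=\sum_i\|h_i\|^2$. Matrices act on $\mathcal H^d$ pointwise. We use three facts.

- **(H1)** For $w\in\mathbb B$, we have $|f(w)|^2\le\|f\|^2/(1-\|w\|^2)$. This is the Cauchy–Schwarz inequality.
- **(H2)** For $h\in\mathcal H^d$, the function $w\mapsto w\cdot h(w)$ has norm at most $\|h\|$. Its tensors are obtained by stacking those of the $h_i$ and symmetrizing, and symmetrization is an orthogonal projection.
- **(H3)** We have $\|f\|^2=|f(0)|^2+\|f^\flat\|^2$, by the definition of $f^\flat$.

A function $\omega$ on $\mathbb B$ is a *multiplier* if $f\mapsto\omega f$ is bounded on $\mathcal H$. We denote its operator norm by $\|\omega\|_{\mathrm M}$. Multipliers form a commutative Banach algebra. Applying (H1) to the powers of $\omega$ gives $|\omega(w)|\le\|\omega\|_{\mathrm M}$. By (H2), the linear form $w\mapsto a\cdot w$ has multiplier norm at most $\|a\|$. Consequently,

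$$
\|e^{a\cdot w}-1\|_{\mathrm M}\le e^{\|a\|}-1.\tag{5}
$$

## B Omitted Proofs for Section 3

### B.1 The Weights

**Proof of Lemma 1.** Write $s_K(t):=\sum_{k\le K}t^k/k!$. Near zero,

$$
\sum_j\log(1+c_jt)=\log s_K(t)=t+O(t^{K+1}).
$$

Comparing coefficients gives the power sums.

The derivative of $e^{-t}s_K(t)$ is $-e^{-t}t^K/K!$. For $|t|\le K/4$, integrating along a segment and using $K!\ge(K/e)^K$ gives

$$
|1-e^{-t}s_K(t)|\le e^{K/4}\frac{(K/4)^{K+1}}{(K+1)!}\le\Big(\frac{e^{5/4}}4\Big)^K<1 .
$$

So the zeros $-1/c_j$ of $s_K$ have modulus greater than $K/4$. ∎

### B.2 Main Result

**Proof of Theorem 1.** On $\mathbb R^d$, the map $T$ is a contraction with factor $1-\eta\rho$ and fixed point $y^*$. Set

$$
n:=\lceil(\beta/\eta)\log(2\beta/\varepsilon)\rceil .
$$

Then $\|\theta_n-y^*\|\le\varepsilon/2$, so (4) bounds the optimization error by $\varepsilon/2$.

Since $\eta=10^{-10}/K$, choosing $K$ to be a sufficiently large constant multiple of $\log(\beta/\varepsilon)$ ensures $K\ge10+\log(\beta n/\varepsilon)$. Proposition 1 then bounds the sampling error by $35e^{-10}\varepsilon\le\varepsilon/2$. The number of calls is at most $nK+3K(K+1)$. ∎

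**Proof of Corollary 1.** Put $u_k:=\theta_k-y^\circ$ and $\bar C_k:=\int_0^1C(y^\circ+tu_k)\,dt$. Since $m(y^\circ)=0$,

$$
u_{k+1}=(I-\eta\rho I-\eta\bar C_k)u_k-\eta\rho y^\circ .
$$

Thus $\|u_{k+1}\|\le(1-\eta\rho)\|u_k\|+\eta\rho R$, and $\|u_k\|\le R$ for all $k$ by induction. By (4),

$$
\bar C_k\succeq\frac1\kappa\int_0^1e^{-2Rt}dt\;I\succeq\frac I{\kappa(1+2R)}\succeq\frac I{3\kappa R}.
$$

It follows that

$$
\|u_n\|\le R\,e^{-\eta n/(3\kappa R)}+3\kappa R^2/\beta .
$$

Take $\beta:=12\kappa R^2/\varepsilon$ and $n:=\lceil(3\kappa R/\eta)\log(4R/\varepsilon)\rceil$. Then $\|u_n\|\le\varepsilon/2$. Some $K=O(\log(\kappa R/\varepsilon))$ satisfies $K\ge10+\log(\beta n/\varepsilon)$, and we conclude as in Theorem 1. ∎

### B.3 Lower Bounds

**Proof of Theorem 2(a).** Let $d:=\lfloor\beta/(40\log\beta)\rfloor$ and $\gamma:=1/(20d)$. The space $\mathcal X$ consists of the vectors $\pm e_1,\dots,\pm e_d$, on which $\varphi$ is the identity, and two points $a_0,a_1$ with $\varphi(a_0)=\varphi(a_1)=0$. For $s\in\{\pm1\}^d$ and $b\in\{0,1\}$, let

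$$
\pi\propto\gamma\,\delta_{a_b}+\sum_{j=1}^d\delta_{s_je_j},
$$

where $\delta_x$ denotes a point mass.

*The target concentrates on $a_b$.* By uniqueness and symmetry, $\mu^*$ gives the same mass $p/d$ to each $s_je_j$. The equation $y^*=\beta m(y^*)$ yields

$$
\frac p{1-p}=\frac d\gamma\,e^{-\beta p/d}.
$$

If $p\ge1/10$, the right side is at most $20d^2\beta^{-4}<1/9$, a contradiction. Hence $\mu^*(a_b)\ge0.9$. A sampler with error at most $1/4$ must output $a_b$ with probability at least $0.65$.

*The oracle rarely reveals $a_b$.* Draw $s$ and $b$ uniformly and independently. Fix the internal randomness of the sampler, and suppose that $N\le(d-5)/\log_2(2d)$.

Before the sampler sees $a_b$, each answer has $2d$ possible values. Over all such histories, it can therefore make at most $(2d)^N\le2^{d-5}$ different queries. A given query $y$ satisfies $s_jy_j>0$ for all $j$ for at most one $s$. So with probability at least $31/32$ over $s$, every one of these queries has a coordinate with $s_jy_j\le0$.

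For such a query, the atom $s_je_j$ has unnormalized weight at least one, and the oracle returns $a_b$ with probability at most $\gamma$. The probability of ever seeing $a_b$ is thus at most $1/32+N\gamma<0.1$. A transcript that does not contain $a_b$ is equally likely under both values of $b$. The sampler therefore outputs $a_b$ with probability at most $0.6$, a contradiction. We conclude that $N>(d-5)/\log_2(2d)=\Omega(\beta/\log^2\beta)$. ∎

**Proof of Theorem 2(b).** Let $M:=\sqrt\kappa$, $\mathcal X:=\{-1,1,M\}$ and $\varphi(x):=x/M$. For $0<a\le M^{-2}$, define

$$
\nu_a(M):=a,\qquad\nu_a(\pm1):=\tfrac12(1-a\mp aM).
$$

Under $\nu_a$, the feature has mean zero and variance at least $1/\kappa$. Consider the two references

$$
\pi:=\nu_{M^{-2}},\qquad\pi'\propto e^{4(\log M)\varphi}\,\nu_{M^{-6}} .
$$

Their constrained solutions are $\nu_{M^{-2}}$ and $\nu_{M^{-6}}$, with multipliers $0$ and $4\log M=R$.

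Before normalization, the ratio $\pi'/\pi$ equals one at $M$ and equals $1+O(\log M/M)$ at $\pm1$. Hence $\pi_y(x)/\pi'_y(x)=1+O(\log M/M)$, uniformly in $x$ and $y$. This likelihood ratio has mean one under $\pi'_y$, so its second moment is $1+O(\log^2M/M^2)$.

Let $p$ and $p'$ be the probabilities that the sampler outputs $M$ on the two instances. Multiplying the conditional second moments over the $N$ calls and applying Cauchy–Schwarz gives

$$
p^2\le p'\exp\big(O(N\log^2M/M^2)\big).
$$

Error at most $M^{-6}$ forces $p\ge M^{-2}/2$ and $p'\le2M^{-6}$. The exponential is therefore at least $M^2/8$, and $N=\Omega(M^2/\log M)$. ∎

## C Omitted Proofs for Section 4

Condition (3) gives $K\ge10$ and $\beta,n\le e^{K-10}$. These imply the numerical bounds

$$
K^2\delta\le\rho,\qquad4\delta\le r,\qquad4K\,11^K\delta\le\zeta/2,\qquad1000Kn\zeta\le1/4.\tag{6}
$$

Given a regular point $z$, we write $y:=\operatorname{Re}z$ and drop the subscript from $\chi_z$, $Z_z$ and $A_z$. We call $x\in\mathcal X$ *typical* if $|\operatorname{Im}z\cdot\varphi(x)|\le2r$. A typical point satisfies $|\chi(x)-1|\le2r$, and a draw from $\pi_y$ is atypical with probability at most $2\delta$. Hence

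$$
|Z-1|\le\int|\chi-1|\,d\pi_y\le2r+4\delta\le3r.\tag{7}
$$

In particular, $\pi_z=\chi\,\pi_y/Z$ is defined, and both $\|m(z)\|$ and $|\pi_z(E)|$ are at most $1.04$.

### C.1 The Noise of a Batch

**Proof of Lemma 2.** The bound on $Z$ is (7). Put

$$
P:=\sum_jc_j\chi(X_j)\big(\varphi(X_j)-m(z)\big).
$$

The summands are independent and have mean zero. Since $\sum_j|c_j|\le4$, we have $\|P\|\le9$. Moreover, $\xi=P/D$ if $|D|\ge1/2$, and $\xi=-m(z)$ otherwise.

Let $\mathcal G$ be the event that all $X_j$ are typical. Then $\mathbb P(\mathcal G^c)\le2K\delta$, and $|D-1|\le8r$ on $\mathcal G$.

*(a)* The bound $\|\xi\|\le18$ follows from the two cases above. Since $m(z)-m(y)=Z^{-1}\int\chi\,(\varphi-m(y))\,d\pi_y$, Cauchy–Schwarz gives

$$
\int|v\cdot(\varphi-m(z))|^2d\pi_y=\|C(y)^{1/2}v\|^2+|v\cdot(m(z)-m(y))|^2\le(1+|Z|^{-2})\|C(y)^{1/2}v\|^2 .
$$

Using $\sum_j|c_j|^2\le16/K$, (6) and (7), we obtain

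$$
\mathbb E|v\cdot\xi|^2\le4\,\mathbb E|v\cdot P|^2+3K\delta\|v\|^2\le\frac{140}K\|C(y)^{1/2}v\|^2+\frac{3\rho}K\|v\|^2\le\frac{140}K\|A^{1/2}v\|^2 .
$$

*(b)* The vector $V:=(P,D-Z)\in\mathbb C^{d+1}$ has the form $\sum_jc_jV_j$, where the $V_j$ are i.i.d., bounded and centered. For $a\in\mathbb C^{d+1}$, expand $\log\mathbb Ee^{t\,a\cdot V_1}=\sum_{k\ge2}\alpha_kt^k$ near $t=0$. By Lemma 1,

$$
\log\mathbb Ee^{t\,a\cdot V}=\sum_{k\ge2}\alpha_kt^k\sum_jc_j^k=O(t^{K+1}).
$$

Thus $\mathbb E(a\cdot V)^k=0$ for $1\le k\le K$. Powers of linear forms span the homogeneous polynomials. Hence every homogeneous polynomial in $V$ of degree $1,\dots,K$ has mean zero.

Now define

$$
D_t:=Z+t(D-Z),\qquad\Gamma(t):=F(\eta tP/D_t)=\sum_{k\ge0}\Gamma_kt^k .
$$

Each $\Gamma_k$ is a homogeneous polynomial of degree $k$ in $V$ with deterministic coefficients. Therefore $\mathbb E\sum_{k\le K}\Gamma_k=F(0)$.

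On $\mathcal G$, we have $|D-Z|\le11r$. For $|t|\le4$, this gives $|D_t|\ge1-47r>1/2$ and $\|\eta tP/D_t\|\le72\eta<r$. Cauchy's estimate yields $\|\Gamma_k\|\le4^{-k}$. Since $\Gamma(1)=F(\eta\xi)$,

$$
\Big\|F(\eta\xi)-\sum_{k\le K}\Gamma_k\Big\|\le\zeta/3\qquad\text{on }\mathcal G .
$$

On $\mathcal G^c$, we still have $|D-Z|\le5$, so $|D_t|>1/2$ for $|t|\le1/11$. Hence $\|\Gamma_k\|\le11^k$, and the same difference is at most $2\cdot11^K$. Taking expectations and using (6),

$$
\|\mathbb EF(\eta\xi)-F(0)\|\le\zeta/3+4K\,11^K\delta\le\zeta .
$$

*(c)* Repeat the argument with $\Gamma(t):=1/(2D_t)$. This function is bounded by one on the same discs, and $\Gamma(1)=Q/2$ on $\mathcal G$. Also, $|Q/2|\le1$ always. ∎

### C.2 Dissipation

**Proof of Lemma 3.** *Step 1: A formula for $\Phi_z$.* For $t\in[0,1]$ and $x\in\mathcal X$, consider the multipliers

$$
u_{t,x}(w):=\chi(x)\,e^{-tr\,w\cdot\varphi(x)},\qquad\bar u_t:=\int u_{t,x}\,\pi_y(dx).
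$$

By (5) and (7), we have $\|u_{t,x}\|_{\mathrm M}\le e^r$ and $\|\bar u_t-1\|_{\mathrm M}\le5r$. For typical $x$, we also have $\|u_{t,x}-1\|_{\mathrm M}\le4r$. In particular, $\bar u_t$ is an invertible multiplier. So $\pi_{z+trw}$ is defined for $w\in\mathbb B$, with density $u_{t,x}(w)/\bar u_t(w)$ relative to $\pi_y$.

Let $Y,Y'\sim\pi_y$ and $t\sim\mathrm{Unif}[0,1]$ be independent, and put

$$
\Delta:=\varphi(Y)-\varphi(Y')\in\mathbb R^d,\qquad\omega:=u_{t,Y}\,u_{t,Y'}/\bar u_t^{\,2}.
$$

Then $\|\omega\|_{\mathrm M}\le(e^r/(1-5r))^2\le5/4$. For typical $x$, we have $\|u_{t,x}/\bar u_t-1\|_{\mathrm M}\le9r/(1-5r)\le1/10$. Hence $\|\omega-1\|_{\mathrm M}\le1/4$ when both $Y$ and $Y'$ are typical. This fails with probability at most $4\delta$.

The covariance of a measure of total mass one is half the second moment of the difference of two independent copies, also when the measure is complex. Integrating the Jacobian of $T$ along the segment from $z$ to $z+rw$ therefore gives

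$$
\Phi_z(w)=(I-\eta G(w))\,w,\qquad G(w):=\rho I+\tfrac12\mathbb E\big[\omega(w)\,\Delta\Delta^\top\big].
$$

The matrix $G(w)$ is symmetric.

*Step 2: Multiplication by $I-\eta G$.* For $h,h'\in\mathcal H^d$,

$$
\langle Gh,h'\rangle=\rho\langle h,h'\rangle+\tfrac12\mathbb E\langle\omega\,(\Delta\cdot h),\Delta\cdot h'\rangle .
$$

We have $\frac12\mathbb E\|\Delta\cdot h\|^2=\|C(y)^{1/2}h\|^2$ and $\|\Delta\cdot h\|\le2\|h\|$. The bounds on $\omega$, together with $64\delta\le\rho$, give

$$
\operatorname{Re}\langle Gh,h\rangle\ge\rho\|h\|^2+\tfrac34\|C(y)^{1/2}h\|^2-16\delta\|h\|^2\ge\tfrac34\|A^{1/2}h\|^2 .
$$

They also give $|\langle Gh,h'\rangle|\le\frac54\|A^{1/2}h\|\,\|A^{1/2}h'\|$. Since $A\preceq2I$, it follows that $\|Gh\|^2\le4\|A^{1/2}h\|^2$. Expanding the square and using $\eta\le1/8$,

$$
\|(I-\eta G)h\|^2\le\|h\|^2-\eta\|A^{1/2}h\|^2=\|(I-\eta A)^{1/2}h\|^2.\tag{8}
$$

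The multiplier norm dominates pointwise values. The same calculation in $\mathbb C^d$ thus gives $\|I-\eta G(w)\|\le1$ for each $w\in\mathbb B$. So $\Phi_z$ maps $\mathbb B$ into itself, and the Jacobian $I-\eta G(0)$ of $T$ at $z$ has norm at most one.

*Step 3: Composition.* We prove the claimed inequality for polynomials by induction on the degree. It is trivial for constants. For a general polynomial, the symmetry of $G$ gives

$$
f(\Phi_z(w))=f(0)+w\cdot\big[(I-\eta G(w))\,f^\flat(\Phi_z(w))\big].
$$

The components of $(I-\eta A)^{1/2}f^\flat$ have smaller degree than $f$. Applying (H2), then (8), and then the induction hypothesis,

$$
\begin{aligned}
\|f\circ\Phi_z\|^2&\le|f(0)|^2+\|(I-\eta G)(f^\flat\circ\Phi_z)\|^2\\
&\le|f(0)|^2+\|((I-\eta A)^{1/2}f^\flat)\circ\Phi_z\|^2\\
&\le|f(0)|^2+\|(I-\eta A)^{1/2}f^\flat\|^2 .
\end{aligned}
$$

By (H3), the last line equals $\|f\|^2-\eta\|A^{1/2}f^\flat\|^2$. Polynomials are dense in $\mathcal H$, and norm convergence implies pointwise convergence by (H1). The inequality therefore extends to all of $\mathcal H$. ∎

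### C.3 Fluctuations

Write $\mathbb E_k$ for expectation conditional on the first $k$ batches. For $k<n\wedge\tau$, let $p_k:=T(z_k)$, so that $z_{k+1}=p_k+\eta\xi_k$ with $\xi_k$ as in Lemma 2.

**Lemma 7.** *Let $k<n\wedge\tau$ and $0\le j\le n-k-1$. Then $T^j$ is holomorphic and $1$-Lipschitz on $p_k+r\mathbb B$, and all its values there are regular. The point $z_{k+1}$ lies in this ball.*

**Proof.** By (4) and $e^{2r}\le2$, every point within distance $r$ of a strictly regular point is regular. By Lemma 3, $T$ is holomorphic and $1$-Lipschitz on each such ball. Since $k<\tau$, the points $T^j(p_k)$ are strictly regular. Thus $T$ maps the ball around one of them into the ball around the next, and the first claim follows by induction on $j$. Finally, $\|\eta\xi_k\|\le18\eta<r$. ∎

In particular, the continuation of $z_\tau$ under $T$ is defined and regular up to time $n$, so $U_\ell$ is well defined.

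**Proof of Lemma 4.** Fix $\ell$ and $v$, and put $\sigma:=\ell\wedge\tau$. For $k<\sigma$, define

$$
d_k:=v\cdot\big(T^{\ell-k-1}(z_{k+1})-T^{\ell-k-1}(p_k)\big),
$$

and set $d_k:=0$ for $k\ge\sigma$. Then $v\cdot U_\ell=\sum_kd_k$. By Lemmas 2 and 7,

$$
|d_k|\le18\eta,\qquad|\mathbb E_kd_k|\le\zeta.\tag{9}
$$

It remains to control the conditional second moments $Y_k:=\mathbb E_k|d_k|^2$.

*Step 1: A bounded potential.* Whenever $z,T(z),\dots,T^{\ell-k}(z)$ are regular, let

$$
f_{k,z}(w):=\frac1r\,v\cdot\big(T^{\ell-k}(z+rw)-T^{\ell-k}(z)\big),\qquad w\in\mathbb B .
$$

We have $f_{\ell,z}(w)=v\cdot w$ and $f_{k,z}=f_{k+1,T(z)}\circ\Phi_z$. By Lemma 3, these functions are well defined and have norm at most one in $\mathcal H$. Thus

$$
\mathcal E_k:=\|f_{k,z_k}\|^2\in[0,1]\qquad(k\le\sigma).
$$

For $k<\sigma$, put $f:=f_{k+1,p_k}$ and $q_k:=\|A_{z_k}^{1/2}f^\flat\|^2$. Lemma 3 gives

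$$
\mathcal E_k\le\|f\|^2-\eta q_k .
$$

By Lemma 7, the map $u\mapsto f_{k+1,p_k+u}$ from $r\mathbb B$ to $\mathcal H$ is defined and bounded by one. Its evaluation at each $w\in\mathbb B$ is holomorphic in $u$. Point evaluations span a dense subspace of the dual of $\mathcal H$, so the map itself is holomorphic.

Lemma 2(b) now gives $\|\mathbb E_kf_{k+1,z_{k+1}}-f\|\le\zeta$. By Jensen's inequality, $\|f\|^2\le\mathbb E_k\mathcal E_{k+1}+2\zeta$. Therefore

$$
\eta q_k\le\mathbb E_k\mathcal E_{k+1}-\mathcal E_k+2\zeta.\tag{10}
$$

*Step 2: Charging the variance.* Since $f(0)=0$,

$$
d_k=r\,f(\eta\xi_k/r)=\eta\,\xi_k\cdot f^\flat(\eta\xi_k/r).
$$

For each fixed value of $\xi_k$, apply (H1) to the function $\xi_k\cdot f^\flat\in\mathcal H$. As $\|\eta\xi_k/r\|\le1/4$, this gives $|d_k|^2\le\frac{16}{15}\eta^2\|\xi_k\cdot f^\flat\|^2$.

The function $f^\flat$ is determined by the first $k$ batches. Expanding it in an orthonormal basis of $\mathcal H$ and applying Lemma 2(a) to each coefficient vector, we get

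$$
Y_k\le150\,\eta^2q_k/K .
$$

Summing (10) up to time $\sigma$, and using $\mathcal E_j\in[0,1]$ and $2n\zeta\le1$, we obtain for every $k$

$$
\mathbb E_k\sum_{j\ge k}Y_j\le a:=\frac{300\,\eta}K.\tag{11}
$$

*Step 3: Exponential moments.* Let $W:=\sum_kY_k$. We follow the argument of Khasminskii (1959). For every integer $s\ge1$,

$$
W^s\le s!\sum_{k_1\le\dots\le k_s}Y_{k_1}\cdots Y_{k_s}.
$$

Each $Y_k$ is determined by the first $k$ batches. We can thus apply (11) successively to the sums over $k_s,k_{s-1},\dots,k_1$, which gives $\mathbb EW^s\le s!\,a^s$. Since $4\lambda^2a=0.12$, it follows that $\mathbb Ee^{4\lambda^2W}\le2$.

By (9), we have $|2\lambda d_k|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives

$$
\mathbb E_ke^{2\lambda\operatorname{Re}d_k}\le\exp(2\lambda\zeta+4\lambda^2Y_k).
$$

With $S:=\operatorname{Re}(v\cdot U_\ell)$, iterating this bound yields $\mathbb Ee^{2\lambda S-4\lambda^2W}\le e^{2\lambda n\zeta}$. By Cauchy–Schwarz and (6),

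$$
\mathbb Ee^{\lambda S}\le\big(\mathbb Ee^{2\lambda S-4\lambda^2W}\big)^{1/2}\big(\mathbb Ee^{4\lambda^2W}\big)^{1/2}\le\sqrt2\,e^{1/4}\le2.\qquad∎
$$

### C.4 The Last Iterate and the Output

**Proof of Lemma 5.** For $1\le\ell\le n$, let

$$
g_\ell(x):=\max\{|\operatorname{Re}U_\ell\cdot\varphi(x)|,\ |\operatorname{Im}U_\ell\cdot\varphi(x)|\},\qquad L_\ell:=\int e^{\lambda g_\ell}\,d\pi_{\theta_\ell}.
$$

The measure $\pi_{\theta_\ell}$ is deterministic. Applying Lemma 4 with $v\in\{\pm\varphi(x),\pm i\varphi(x)\}$ and integrating over $x$ gives $\mathbb EL_\ell\le8$.

Suppose that $L_\ell\le e^{2K}$. Since $\lambda r=10K$, we have $\pi_{\theta_\ell}(g_\ell>r)\le e^{-8K}$. Hence $\int e^{-\operatorname{Re}U_\ell\cdot\varphi}d\pi_{\theta_\ell}\ge1/2$, and

$$
\pi_{\theta_\ell+\operatorname{Re}U_\ell}\big(|\operatorname{Im}U_\ell\cdot\varphi|>r\big)\le2\int_{\{g_\ell>r\}}e^{g_\ell}d\pi_{\theta_\ell}\le2e^{-(\lambda-1)r}L_\ell\le\delta .
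$$

So $\theta_\ell+U_\ell$ is strictly regular.

If $\tau\le n$, then for some $\ell\in\{\tau,\dots,n\}$ the point $T^{\ell-\tau}(z_\tau)=\theta_\ell+U_\ell$ is not strictly regular. Markov's inequality and a union bound give

$$
\mathbb P(\tau\le n)\le8ne^{-2K}\le8n\zeta .
$$

Now fix $E$ and put $H_k:=\pi_{T^{n-k}(z_k)}(E)$ for $k\le n\wedge\tau$. Then $|H_k|\le2$ and $H_0=\pi_{\theta_n}(E)$. For $k<n\wedge\tau$, Lemma 7 shows that

$$
u\mapsto\pi_{T^{n-k-1}(p_k+u)}(E)
$$

is holomorphic on $r\mathbb B$ and bounded by two. Lemma 2(b) gives $|\mathbb E_kH_{k+1}-H_k|\le2\zeta$, so $|\mathbb EH_{n\wedge\tau}-\pi_{\theta_n}(E)|\le2n\zeta$. On $\{\tau>n\}$, we have $H_{n\wedge\tau}=\pi_{z_n}(E)$. Discarding the event $\{\tau\le n\}$ changes the expectation by at most $16n\zeta$. ∎

**Proof of Lemma 6.** Condition on $z=z_n$ and consider one trial. Let $\alpha(E)$ be the probability that it returns a point of $E$.

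If all $K+1$ draws are typical, then $|D-1|\le8r$ and $|\chi(X)-1|\le2r$. In that case $\operatorname{Re}(Q\chi(X))>0$, and taking the positive part has no effect. The opposite event has probability at most $2(K+1)\delta\le\zeta$, and on it the positive part changes the value by at most one.

The variables $Q$ and $X$ are independent. By Lemma 2(c) and $\pi_z=\chi\,\pi_y/Z$,

$$
\big|\alpha(E)-\tfrac12\operatorname{Re}\pi_z(E)\big|\le\zeta+\tfrac12|\mathbb EQ-1/Z|\le2\zeta .
$$

In particular, $|2\alpha(\mathcal X)-1|\le4\zeta$. The law of an accepted point is $\alpha(\cdot)/\alpha(\mathcal X)$, and

$$
\Big|\frac{\alpha(E)}{\alpha(\mathcal X)}-\operatorname{Re}\pi_z(E)\Big|\le\frac{\alpha(E)}{\alpha(\mathcal X)}\,|1-2\alpha(\mathcal X)|+|2\alpha(E)-\operatorname{Re}\pi_z(E)|\le8\zeta .
$$

The trials are independent given $z$, so all $3K$ of them fail with probability at most $(1/2+2\zeta)^{3K}\le\zeta$. The total error is at most $9\zeta$. ∎
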